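# Constrained Learning with Adversarial Losses: The Sharp Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Requirements on learned models are commonly enforced with Lagrange multipliers. For non-convex losses this practice rests on Lyapunov's convexity theorem, which rules out a duality gap when the function class is decomposable and the data have no atoms. Robustness escapes that argument, because an adversarial loss depends on the predictor over a whole ball. We ask how large the duality gap then becomes. For $m$ constraints, $\ell_p$ attacks of radius $\varepsilon$, feasibility margin $\xi$, and features in $\mathbb R^d$, $d\ge2$, with density at most $\sigma^{-d}$, we determine the worst-case gap up to universal constants, in all parameters simultaneously. For $p\ge2$ and small radii, its order is
$$\frac{\varepsilon}{\sigma\xi}\;m^{1/d}\,\min\{d,\log(m+1)\}^{1-1/p}.$$
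The upper bound comes from a partition theorem for arbitrary bounded densities, which we derive from the entropy power inequality. The lower bound persists for every parametrization containing the constants, even with unlimited data. We also obtain the optimal cost of making a randomized robust predictor deterministic.

## I. Introduction

Learning systems are expected to be fair, safe, and robust as well as accurate. Constrained learning expresses these requirements as bounds on expected losses and enforces them through the dual problem, which only involves penalized training. Its usefulness therefore depends on the duality gap.

Chamon, Paternain, Calvo-Fullana, and Ribeiro [1] showed that this gap can vanish without convexity. If two predictors can be spliced along any measurable set and the data are non-atomic, Lyapunov's theorem produces a splice whose risks are any given average of theirs. This argument has since been extended to risk measures and densely decomposable classes [2] and used to obtain learning guarantees for universal kernels [3].

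Robust learning is one of the two applications in [1], but there the loss is convex and the guarantees treat the attack as a data distribution. The subsequent duality bound for worst-case attacks in [4] also assumes a convex loss. So do the primal recovery results of [5], while [6] replaces the ordinary dual by an augmented one. This leaves out the quantity in which robustness is reported, namely the error rate under a worst-case attack.

There is a geometric obstacle. An attacker can push an input across the seam of a splice, and Lyapunov's theorem gives no control over that seam. Its quantitative version in terms of atom sizes [7] does not help, since there are no atoms. The links between adversarial risk, isoperimetry, and perimeter are well established [8]–[10], and randomization is known to be unnecessary for minimizing a single binary adversarial risk [11]. To our knowledge, however, the following question has not been asked: *how much duality gap do the seams create, and how does it grow with the number of requirements and the dimension?*

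We answer it in three steps. First, we show that any bounded density can be cut into small, well-separated cells while discarding little mass (Section III-A). Next, we assign one predictor to each cell so as to reproduce the risks of a mixture (Section III-B). Finally, we construct problems on the cube for which the resulting bound is attained (Section III-C). Together these give Theorem 1. We close with consequences for dual ascent and for robust and fair classification.

## II. A (Robust) Constrained Learning Primer

Fix $d\ge2$, $p\in[1,\infty]$, and $\varepsilon>0$. For $A\subseteq\mathbb R^d$, let $A^r=\{x+\delta: x\in A,\ \|\delta\|_p\le r\}$ and let $|A|$ be the volume of $A$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide only universal constants.

### A. Adversarial risks and their dual

Let $\mathcal Y$ be finite and let $\mathcal F$ be a set of Borel predictors $\phi:\mathbb R^d\to\mathbb R^q$. For $i=0,\dots,m$, with $m\ge1$, take a distribution $\mathfrak D_i$ on $\mathbb R^d\times\mathcal Y$, a Borel loss $\ell_i$ with values in $[0,1]$, and a radius $\varepsilon_i\in[0,\varepsilon]$. Define
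$$R_i(\phi)=\mathbb E_{(x,y)\sim\mathfrak D_i}\Big[\sup_{\|\delta\|_p\le\varepsilon_i}\ell_i\big(\phi(x+\delta),y\big)\Big].$$
The supremum is universally measurable, and we work with completed measures. A zero radius gives a nominal risk. The primal and dual values are
$$P^\star=\inf\{R_0(\phi):\ \phi\in\mathcal F,\ R_i(\phi)\le c_i\text{ for }i=1,\dots,m\},\tag{P-ADV}$$
$$D^\star=\sup_{\mu\in\mathbb R^m_+}\ \inf_{\phi\in\mathcal F}\ R_0(\phi)+\sum_{i=1}^m\mu_i\big(R_i(\phi)-c_i\big).\tag{D-ADV}$$

A *mixture* is a finitely supported distribution $\pi$ on $\mathcal F$, with risks $R_i(\pi)=\mathbb E_{\phi\sim\pi}R_i(\phi)$. The attacker thus knows which predictor was drawn. If a strictly feasible predictor exists, convex duality [12, Prop. 5.3.1] applied to the convex hull of the risk vectors gives
$$D^\star=\inf\{R_0(\pi):\ R_i(\pi)\le c_i\text{ for }i=1,\dots,m\}.\tag{1}$$

### B. Non-atomicity is not enough

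A gap already appears in the basic problem of minimizing nominal error subject to a bound on adversarial error.

**Example 1.** Let $x$ have any non-atomic law $\mathfrak m$, and let
$$I_r(t)=\inf\{\mathfrak m(A^r):\mathfrak m(A)\ge t\}$$
be its isoperimetric profile. Fix $0<r<\varepsilon$ and tile $\mathbb R^d$ by cubes of $\ell_p$-diameter $(\varepsilon-r)/2$. Split each cube into two Borel sets of equal mass, labelled $0$ and $1$. Let $\mathcal F$ contain all Borel binary classifiers. Let $R_0$ be the nominal error and $R_1$ the adversarial error of radius $\varepsilon$ under this distribution. Set $c_1=1-t/2$ with $0<t<1$.

The labelling function has $R_0=0$ and $R_1\le1$, while a constant has $R_0=R_1=1/2$. Mixing them with weights $1-t$ and $t$ gives $D^\star\le t/2$.

Given $\phi$, let $A$ be the union of the cubes containing a point on whose $\varepsilon$-ball $\phi$ is constant. By the triangle inequality, $\phi$ is constant on every cube meeting $A^r$, so it errs on half the mass of each such cube. Every robustly correct point lies in $A$. Hence
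$$R_0(\phi)\ge\tfrac12\mathfrak m(A^r),\qquad 1-R_1(\phi)\le\tfrac12\mathfrak m(A).$$
Feasibility forces $\mathfrak m(A)\ge t$, and therefore
$$P^\star-D^\star\ge\tfrac12\big(I_r(t)-t\big).\tag{2}$$

Thus, expansion of the feature distribution produces a duality gap. The next section determines how large such gaps can be.

## III. Adversarial Dual Learning

We keep the decomposability and strict feasibility conditions of [1] and make non-atomicity quantitative.

**Assumption 1.** The set $\mathcal F$ is decomposable: if $\phi,\phi'\in\mathcal F$ and $A$ is Borel, the function equal to $\phi$ on $A$ and to $\phi'$ elsewhere belongs to $\mathcal F$.

**Assumption 2.** Under every $\mathfrak D_i$, the feature $x$ has the same law $\mathfrak m$, whose density is at most $\sigma^{-d}$.

**Assumption 3.** For some $\xi\in(0,1]$, there is $\phi'\in\mathcal F$ with $R_i(\phi')\le c_i-\xi$ for $i=1,\dots,m$.

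The density need not be smooth or log-concave, and no tail condition is imposed. For real $n\ge2$, put $\kappa_n=\min\{d,\log_2n\}$ and
$$\omega(n)=\begin{cases}\kappa_n^{1-1/p},&p\ge2,\\ d^{1/2-1/p}\,\kappa_n^{1/2},&p\le2,\end{cases}\qquad W(n)=n^{1/d}\omega(n).$$
Both functions are non-decreasing. Since $1+\log_2a\le a^{3/2}$ for $a\ge1$,
$$W(an)\le a^2W(n)\quad\text{for }a\ge1.\tag{3}$$
Let $M=m+1$ be the number of risks and define
$$\Gamma=\min_{2\le n\le M}\left\{\frac\varepsilon\sigma\,W(n)+\sqrt{\frac{\ln(M/n)}n}\right\}.\tag{4}$$

**Theorem 1.** *(i) Under Assumptions 1–3,*
$$0\le P^\star-D^\star\lesssim\min\{1,\Gamma/\xi\}.$$
*(ii) For every $d\ge2$, $m\ge1$, $p\in[1,\infty]$, $\varepsilon,\sigma>0$, and $\xi\in(0,1/8]$, there is a problem satisfying Assumptions 1–3 for which*
$$P^\star-D^\star\gtrsim\min\{1,\Gamma/\xi\}.$$
*Its features are uniform on a cube, its objective is nominal, its losses are $2$-Lipschitz, and $\mathcal F$ consists of all real-valued Borel functions.*

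The problem in (ii) would have no gap if its radii were set to zero [1, Prop. III.2]. Moreover, its gap is not an approximation or estimation error.

**Corollary 1.** *In the problem of Theorem 1(ii), replace $\mathcal F$ by any subclass $\mathcal H$ containing the constants. Let $P^\star_{\mathcal H}$ be the primal value and $\hat D^\star_{\mathcal H}$ the dual value computed from $N$ independent samples of each $\mathfrak D_i$. Almost surely,*
$$\liminf_{N\to\infty}\big(P^\star_{\mathcal H}-\hat D^\star_{\mathcal H}\big)\gtrsim\min\{1,\Gamma/\xi\}.$$

Before turning to the proofs, we describe three regimes of (4).

(a) *One constraint.* Here $\Gamma\asymp\varepsilon/\sigma$ for every $p\ge2$. The dimension plays no role, even for $\ell_\infty$ attacks.

(b) *Small radius.* If $(\varepsilon/\sigma)W(M)\le M^{-1/2}$, then $\Gamma\asymp(\varepsilon/\sigma)W(M)$. Indeed, (3) handles $n\ge M/2$, and the square root in (4) exceeds $M^{-1/2}$ otherwise. The order of $W(M)$ is as follows.

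| Attack | $M\le2^d$ | $M\ge2^d$ |
|---|---|---|
| $\ell_\infty$ | $\log M$ | $d\,M^{1/d}$ |
| $\ell_2$ | $\sqrt{\log M}$ | $\sqrt d\,M^{1/d}$ |
| $\ell_1$ | $\sqrt{(\log M)/d}$ | $M^{1/d}$ |

(c) *Many constraints.* Beyond that threshold, it can be cheaper to use fewer cells than constraints and accept a rounding error. For fixed $d$ and $\varepsilon\le\sigma$, balancing the two terms gives the order $(\varepsilon/\sigma)^{d/(d+2)}$, up to a factor logarithmic in $M$.

Rescaling $x$ reduces all statements to $\sigma=1$, which we assume in the proofs.

### A. The separation gap

Call a family of sets *separated* if points in distinct members are at distance greater than $2\varepsilon$. Their $\varepsilon$-neighborhoods are then disjoint, so a different predictor can be used on each.

**Proposition III.1.** *Let $\tau>0$ and $n\ge2$. Let $\nu$ be a measure on $\mathbb R^d$ with density at most $1$ and total mass at most $n\tau$. There is a separated family of at most $n+1$ compact sets $Q$, each with $\nu(Q)\le2\tau$, such that*
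$$\nu\Big(\mathbb R^d\setminus\bigcup Q\Big)\lesssim\varepsilon\,n\,\tau^{1-1/d}\,\omega(n).$$

*Proof.* See Appendix A. ∎

For a probability measure and $\tau=1/n$, the discarded mass is $\lesssim\varepsilon W(n)$. When $p=2$, the factors $\sqrt{\log n}$ and $\sqrt d$ are familiar from partitions of Gaussian space [13] and from spherical cubes [14]. Proposition III.1 obtains both for every bounded density.

The idea is information-theoretic. If all small sets expanded quickly, a noisy observation of $x$ could reveal little about it. The entropy power inequality shows that a bounded density forces such an observation to be informative.

### B. The rounding gap

The next result takes the place of Lyapunov's theorem.

**Proposition III.2.** *Under Assumptions 1 and 2, let $\pi$ be a mixture of $\phi_1,\dots,\phi_K\in\mathcal F$. There is $\phi\in\mathcal F$, equal to one of these predictors on each part of a finite Borel partition, such that*
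$$\max_{0\le i\le m}|R_i(\phi)-R_i(\pi)|\le C_0\Gamma,$$
*where $C_0$ is universal.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 1(i).* We have $0\le D^\star\le P^\star\le1$, so assume $t=C_0\Gamma/\xi<1$. Take any feasible mixture $\pi$. The mixture giving weight $1-t$ to $\pi$ and weight $t$ to $\phi'$ satisfies every constraint with slack $t\xi=C_0\Gamma$. Proposition III.2 turns it into a feasible predictor with objective at most
$$R_0(\pi)+t+C_0\Gamma\le R_0(\pi)+2t.$$
Take the infimum over $\pi$ and use (1). ∎

### C. The isoperimetric gap

For the converse, we use one constraint to charge for seams and the others to force many different outputs in every small cube.

**Proposition III.3.** *For all parameters in Theorem 1(ii), there is a problem of the form described there in which a constant predictor satisfies Assumption 3 and a feasible mixture $\pi$ of constant predictors satisfies*
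$$P^\star-R_0(\pi)\gtrsim\min\{1,\Gamma/\xi\}.$$

*Proof.* See Appendix C. ∎

Theorem 1(ii) follows from (1). For Corollary 1, mix $\pi$ with the strictly feasible constant, giving the latter weight $\eta>0$. By the strong law of large numbers, this mixture eventually satisfies all empirical constraints and has empirical objective at most $R_0(\pi)+2\eta$. Weak duality gives the same bound on $\hat D^\star_{\mathcal H}$. Since $P^\star_{\mathcal H}\ge P^\star$, letting $\eta\to0$ proves the corollary.

## IV. Deterministic Solutions from Dual Ascent

The feasibility guarantee for the primal-dual algorithm in [1, Thm. 3] concerns a uniformly random iterate. For nominal rates, randomness of this kind can be replaced by a hash of the input [15]. An attacker who can perturb the input can also change its hash.

Proposition III.2 quantifies what remains possible. Apply it to the uniform mixture of the iterates, with $\mathcal F$ the set of their splices. Under Assumption 2, one deterministic splice matches all $m+1$ risks of that mixture to within $C_0\Gamma$, however many iterates there are.

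The order $\min\{1,\Gamma\}$ of this error is optimal, even if the deterministic predictor is not required to be a splice. To see this, take the problem of Theorem 1(ii) with $\xi=1/8$. If every mixture could be matched to within $\eta$, the proof of part (i) would bound its gap by $16\eta$.

## V. Applications

### A. One adversarial constraint: Accuracy versus robustness

Take $\mathfrak m=\mathcal N(0,I_d)$ and $p\ge2$ in Example 1. Gaussian isoperimetry [16] gives $I_r(t)\ge\Phi(\Phi^{-1}(t)+r)$, where $\Phi$ is the normal distribution function. For $t=\Phi(-r/2)$, the feasibility margin is at least $1/4$ and (2) yields
$$P^\star-D^\star\ge\Phi(r/2)-\tfrac12.$$
Here $r<\varepsilon$ is arbitrary. Combined with Theorem 1(i), this shows that the worst gap over binary labellings and constraint levels with margin $1/4$ has order $\min\{1,\varepsilon\}$ in every dimension $d\ge2$.

Penalized training misses the entire interior of this trade-off. Since $I_r(t)>t$ for $0<t<1$, any classifier with adversarial error strictly between $1/2$ and $1$ has larger nominal error than an at least equally robust mixture of the two extreme classifiers. Hence, for every $\mu\ge0$, each minimizer of $R_0+\mu R_1$ has adversarial error $1/2$ or $1$.

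### B. Many adversarial constraints: Robust fair classification

Suppose we bound the adversarial error within each of $m$ possibly overlapping groups, each of probability at least $\rho$. Include the group memberships in $y$ and multiply each constraint by the probability of its group. Assumption 2 then only concerns the overall feature law, and a margin $\xi$ in the conditional constraints becomes a margin of at least $\rho\xi$. For $\ell_\infty$ attacks and $m<2^d$, Theorem 1 gives
$$P^\star-D^\star\lesssim\frac{\varepsilon\log(m+1)}{\sigma\rho\xi}.$$

## VI. Conclusion

Under worst-case attacks, the zero duality gap of non-convex constrained learning is replaced by an isoperimetric cost. We determined its worst-case order over bounded densities for every $\ell_p$ norm, radius, number of constraints, and dimension $d\ge2$.

The result is a population statement for a common feature law, and it does not provide an efficient way to learn the splice. Its sharpness is over all bounded losses. For binary classification with a reject option, our lower bound is sharp for fixed $d$ (Remark 1), and the optimal dependence on $d$ remains open.

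## Appendix A. Proof of Proposition III.1: The Separation Gap

We use two facts about differential entropy [17, Ch. 17].

- *Han's inequality.* For $X$ in $\mathbb R^d$ and $1\le k\le d$, some set $S$ of $k$ coordinates satisfies $h(X_S)/k\ge h(X)/d$.
- *Entropy power inequality.* Independent $X',U$ in $\mathbb R^k$ satisfy $e^{2h(X'+U)/k}\ge e^{2h(X')/k}+e^{2h(U)/k}$.

They yield one small set that expands slowly. Set $C_1=17e^7$.

**Lemma A.1.** *Let $\nu$ have bounded support, density at most $1$, and mass $v=n\tau$ with $n\ge2$. If $w\ge C_1\tau^{-1/d}\omega(n)$ and $0<rw\le1$, there is a closed set $A$ with*
$$0<\nu(A)\le\tau,\qquad\nu(A^r)\le e^{rw}\nu(A).$$

*Proof.* Suppose there is no such set, and let $X\sim\nu/v$.

*Expansion limits information.* We first turn expansion into a tail bound, as in [18]. Let $F$ be $(w/2)$-Lipschitz for $\|\cdot\|_p$ with $\mathbb Ee^{F(X)}=1$. By Markov's inequality,
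$$\psi(t):=\Pr[F(X)\ge t]\le e^{-t}.$$
Put $a=rw/2\le1/2$. For $t\ge\ln n$, the closed set $\{F\ge t\}$ has $\nu$-mass at most $\tau$, and its $r$-neighborhood lies in $\{F\ge t-a\}$. Our supposition gives $\psi(t)\le e^{-2a}\psi(t-a)$. For $s\ge0$, iterating $\lfloor s/a\rfloor$ times yields
$$\psi(\ln n+s)\le e^{1-2s}/n.$$
Consequently,
$$\mathbb E[Fe^F]\le\ln n+\mathbb E[(F-\ln n)_+e^F]=\ln n+\int_0^\infty n(1+s)e^s\,\psi(\ln n+s)\,ds\le\ln n+6.\tag{5}$$

Fix $k\le d$ and choose $S$ by Han's inequality. Let $U$ be independent of $X$ with the Laplace density
$$g(u)=(\lambda/2)^ke^{-\lambda\|u\|_1},\qquad\lambda=\frac w{2k^{1-1/p}}.$$
Let $f$ be the density of $Z=X_S+U$. For each $z$, the function $F_z(x)=\ln\big(g(z-x_S)/f(z)\big)$ is $(w/2)$-Lipschitz by Hölder's inequality, and $\mathbb Ee^{F_z(X)}=1$. By (5), the mutual information satisfies
$$I(X;Z)=\int f(z)\,\mathbb E\big[F_z(X)e^{F_z(X)}\big]\,dz\le\ln n+6.\tag{6}$$

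*A bounded density forces information.* All entropies here are finite, because $X$ has bounded support and bounded density. That density is at most $1/v$, so $h(X)\ge\ln v$ and $h(X_S)/k\ge(\ln v)/d$. Also, $h(U)=k\ln(2e/\lambda)$ and $I(X;Z)=h(Z)-h(U)$. The entropy power inequality gives
$$e^{2I(X;Z)/k}\ge1+\frac{\lambda^2v^{2/d}}{4e^2}.$$
Combine this with (6) and the inequality $e^b-1\le\min\{1,b\}e^b$ for $b\ge0$. We obtain
$$w\le4e^7\,v^{-1/d}\,k^{1-1/p}\,n^{1/k}\,\min\Big\{1,\frac{2\ln n+12}k\Big\}^{1/2}.$$

For $p\ge2$, take $k=\lceil\kappa_n\rceil$. Then $k\le2\kappa_n$ and $n^{1/k}\le2n^{1/d}$. For $p<2$, take $k=d$, so that the minimum is at most $14\kappa_n/d$. In both cases $w\le16e^7\tau^{-1/d}\omega(n)$, a contradiction. ∎

We now remove slowly expanding sets one at a time, as in region-growing arguments [19]. Put
$$r=2\varepsilon,\qquad w=C_1\tau^{-1/d}\omega(n),\qquad\theta=rw.$$
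It suffices to leave mass at most $4\theta n\tau$ uncovered. If $\theta>1$, the empty family works. Otherwise, discard mass at most $\theta n\tau$ so that $\nu$ has bounded support.

Start with $\Omega_0=\mathbb R^d$ and write $\nu_j=\nu|_{\Omega_j}$. Call a closed set $A$ *admissible* for $\nu_j$ if
$$0<\nu_j(A)<2\tau,\qquad\nu_j(A^r)<(1+2\theta)\nu_j(A).\tag{7}$$
While $\nu(\Omega_j)>2\tau$, Lemma A.1 supplies an admissible set, since $\omega$ is non-decreasing and $e^\theta<1+2\theta$. Choose an admissible $A_j$ whose $\nu_j$-mass is at least half the supremum over admissible sets. Set $\Omega_{j+1}=\Omega_j\setminus A_j^r$.

This process stops. Otherwise, $\nu_j$ converges in total variation to a measure of mass at least $2\tau$, which has an admissible set $A$ by Lemma A.1. The inequalities in (7) are strict, so $A$ is admissible for all large $j$, with mass bounded away from zero. Then $\nu_j(A_j)$ is also bounded away from zero. This is impossible, because the sets $A_j\cap\Omega_j$ are disjoint.

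The sets $A_j\cap\Omega_j$ and the final remainder form a separated family with masses at most $2\tau$. By (7), they leave mass at most $2\theta n\tau$ uncovered. Replace them by compact subsets, losing at most a further $\theta n\tau$. Finally, merge two members whenever both have mass at most $\tau$. Merging preserves separation and the bound $2\tau$. At the end, all but at most one member have mass greater than $\tau$, so at most $n+1$ remain. ∎

## Appendix B. Proof of Proposition III.2: The Rounding Gap

Assume $\pi$ is not a point mass, and write $R=(R_0,\dots,R_m)$. For $a=1,\dots,K$, let $r_a(x)\in[0,1]^M$ have entries
$$r_{a,i}(x)=\sum_{y\in\mathcal Y}\mathfrak D_i(y\mid x)\sup_{\|\delta\|_p\le\varepsilon_i}\ell_i\big(\phi_a(x+\delta),y\big).$$

We maintain a finite separated family of cells $Q$, each carrying a probability vector $\pi^Q$ on $\{1,\dots,K\}$. A cell is *pure* if $\pi^Q$ is a point mass and *fractional* otherwise. Define
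$$V=\sum_Q\sum_a\pi^Q_a\int_Qr_a\,d\mathfrak m,\qquad\Delta=1-\mathfrak m\Big(\bigcup Q\Big).$$
We start with the single cell $\mathbb R^d$ carrying $\pi$. Then, entrywise,
$$0\le R(\pi)-V\le\Delta.\tag{8}$$
This relation is preserved when a cell is dropped or replaced by disjoint subsets carrying the same vector. It is also preserved by any change of the vectors that leaves $V$ fixed.

Suppose all cells are compact and pure, with $Q$ carrying the index $a(Q)$. Define $\phi=\phi_{a(Q)}$ on $Q^\varepsilon$ and $\phi=\phi_1$ elsewhere. The sets $Q^\varepsilon$ are disjoint and compact, so $\phi\in\mathcal F$. Every attack on a point of $Q$ stays in $Q^\varepsilon$. Hence
$$0\le R(\phi)-V\le\Delta.\tag{9}$$
We reach such a family in two ways.

**Fine rounding.** We alternate Proposition III.1 with a Shapley–Folkman step [20]. Refining only the fractional pieces is an idea used for intervals in [21].

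At round $j=0,1,\dots$, suppose the fractional cells have total mass at most $2^{-j}$. Apply Proposition III.1 to the restriction of $\mathfrak m$ to their union, with $n=4M$ and $\tau=2^{-j}/(4M)$. Replace each fractional cell by its intersections with the resulting sets. The family remains separated, and $\Delta$ increases by
$$\lesssim\varepsilon\,2^{-j(1-1/d)}\,W(4M).\tag{10}$$

Let $J$ be the number of new cells. The choices of probability vectors on them that preserve $V$ form a non-empty polytope, defined by non-negativity and $J+M$ equations. A vertex has at most $J+M$ non-zero entries, and each cell needs at least one. Move to a vertex. At most $M$ cells remain fractional, with total mass at most $2M\tau=2^{-j-1}$. This completes the round.

Stop when $2^{-j}\le\varepsilon W(M)$ and drop the remaining fractional cells. Since $d\ge2$, the bounds (10) sum to $\lesssim\varepsilon W(4M)$. By (3), (8), and (9),
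$$\|R(\phi)-R(\pi)\|_\infty\le\Delta\lesssim\varepsilon W(M).\tag{11}$$

**Coarse rounding.** Let $2\le n\le M/2$. Apply Proposition III.1 once to $\mathfrak m$ with $\tau=1/n$, and let each cell carry $\pi$. Then $\Delta\lesssim\varepsilon W(n)$. After adding empty cells, there are $J=\lfloor n\rfloor+1$ cells, each of mass at most $2/n$.

Spencer's theorem [22] states that any $N$ vectors in $[-1,1]^M$ admit signs for which their signed sum has sup-norm $\lesssim\sqrt{N\ln(2+M/N)}$. We apply it by repeated halving, following [23], [24].

At an arbitrarily small cost, assume the weights of $\pi$ are multiples of $2^{-T}$. Each cell then carries the uniform distribution on a list of $2^T$ indices. When the lists have length $2^t$, pair the entries within each list. This gives $J2^{t-1}$ vectors $\int_Q(r_a-r_{a'})\,d\mathfrak m$, each of sup-norm at most $2/n$. Keeping one index from every pair changes $V$ by $2^{-t}$ times a signed sum of these vectors. By Spencer's theorem, we can make this change
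$$\lesssim2^{-t/2}\sqrt{\ln(2+M/n)/n}.$$
After the steps $t=T,\dots,1$, all cells are pure. Sum the changes and use $\ln(2+M/n)\le2\ln(M/n)$. Together with (8) and (9), this gives
$$\|R(\phi)-R(\pi)\|_\infty\lesssim\varepsilon W(n)+\sqrt{\ln(M/n)/n}.\tag{12}$$

Finally, let $n$ attain the minimum in (4). If $n\le M/2$, use (12). Otherwise, use (11) and $W(M)\le4W(n)$. ∎

## Appendix C. Proof of Proposition III.3: The Isoperimetric Gap

We first record two consequences of known results.

**Lemma C.1.** *There is a universal $C_2$ with the following property. Let $Q$ be an open axis-parallel cube of side $1/L$, let $K\ge2$, and let $A,E\subseteq Q$ be measurable. If $A^\varepsilon\cap Q\subseteq E$ and $|E|\le\frac3{2K}|Q|$, then*
$$|A|\le e^{-\varepsilon L\omega(K)/C_2}|E|.$$

*Proof.* By scaling, take $Q=(0,1)^d$. It suffices to treat $2\le p<\infty$. The case $p=\infty$ follows by inclusion of balls and a limit. For $p<2$, the $\ell_p$ ball of radius $\varepsilon$ contains the $\ell_2$ ball of radius $\varepsilon d^{1/2-1/p}$.

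Let $\mathfrak g$ be the probability measure with density proportional to $e^{-\|x\|_p^p}$. By [25, Cor. 1.2 and Example 1.7], a Borel set of $\mathfrak g$-measure $t$ has $\ell_p$ Minkowski boundary measure
$$\gtrsim\tilde t\,\ln^{1-1/p}(1/\tilde t),\qquad\tilde t=\min\{t,1-t\},$$
uniformly in $p$ and $d$. Let $T$ apply the marginal distribution function of $\mathfrak g$ to each coordinate. It is a homeomorphism onto $Q$ that carries $\mathfrak g$ to volume. It is $1$-Lipschitz in $\ell_p$, since $\int e^{-|s|^p}ds\ge1$.

By inner regularity, assume $A$ is compact with positive volume. Put $f(r)=\mathfrak g\big((T^{-1}A)^r\big)$. Then $f(0)=|A|$ and $f(r)\le|E|$ for $r\le\varepsilon$. For $t\le3/(2K)$, we have $\tilde t\ge t/3$ and
$$\ln(1/\tilde t)\ge\max\{\ln2,\ln(2K/3)\}\ge\tfrac12\ln K.$$
Thus $(\ln f)'\gtrsim\omega(K)$ almost everywhere on $[0,\varepsilon]$. As $\ln f$ is non-decreasing, integration proves the claim. ∎

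**Lemma C.2.** *There is a universal $C_3\ge e$ such that, for all integers $1\le t\le N$, some set $\mathcal S\subseteq\{-1,1\}^N$ with at most $C_3^tN$ elements satisfies*
$$\max_{s\in\mathcal S}\langle s,u\rangle\ge\sqrt{t/(8N)}\,\|u\|_1\quad\text{for all }u\in\mathbb R^N.$$

*Proof.* Split the coordinates into $t$ blocks of size at most $2N/t$, and draw $s$ uniformly. In each block $b$, the Paley–Zygmund inequality and symmetry give
$$\Pr\big[\langle s_b,u_b\rangle\ge\tfrac12\|u_b\|_2\big]\ge3/32.$$
By independence and Cauchy–Schwarz, the halfspace $\{s:\langle s,u\rangle\ge\sqrt{t/(8N)}\|u\|_1\}$ has probability at least $\eta=(3/32)^t$. Halfspaces have VC dimension $N+1$. The net theorem [26] therefore provides $\lesssim(N/\eta)\ln(2/\eta)$ points meeting every halfspace of probability at least $\eta$. ∎

**The losses.** Let $\mathfrak m$ be uniform on $(0,1)^d$ and $\mathcal Y=\{0,1\}^K$. For now, predictors take values in $\{0,1,\dots,K\}$, where $0$ means "reject." The objective is the nominal rejection rate
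$$\alpha=R_0(\phi)=\mathfrak m\{\phi=0\}.$$
Every constraint has radius $\varepsilon$ and loss
$$\ell(a,y)=y_a\quad(a\ge1),\qquad\ell(0,y)=\tfrac12-2\xi.$$

To allow real outputs $z$, extend each loss, including the objective, by
$$\min\Big\{1,\ \min_{0\le a\le K}\big[\ell_i(a,y)+2|z-a|\big]\Big\}.$$
This extension is $2$-Lipschitz, and rounding $z$ to a nearest element of $\{0,\dots,K\}$ never increases it. It is therefore enough to consider the discrete outputs.

Under $\mathfrak D_0=\mathfrak D_1$, let $y$ be uniform and independent of $x$. Let $\partial$ be the set of points of the cube on whose $\varepsilon$-ball $\phi$ is not constant. At such a point, the expected adversarial loss is at least $3/4-\xi\ge5/8$. Elsewhere it is $1/2-2\xi$ if $\phi$ rejects and $1/2$ otherwise. Hence
$$R_1(\phi)\ge\tfrac12-2\xi\alpha+\tfrac18|\partial|.\tag{13}$$

**Problem I: One effective constraint.** Take $K=1$ and $c_1=1/2-\xi$, and repeat this constraint $m$ times. The constant $0$ has margin $\xi$. The equal mixture $\pi$ of the constants $0$ and $1$ is feasible, with $R_0(\pi)=1/2$.

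By (13), a feasible predictor has $\alpha\ge1/2+|\partial|/(16\xi)$. If $\alpha\le3/4$, apply Lemma C.1 with parameters $K=2$ and $L=1$ to the rejection set $E$ in the cube and $A=E\setminus\partial$. It gives $|\partial|\gtrsim\min\{1,\varepsilon\omega(2)\}$. Whether or not $\alpha\le3/4$, we conclude that
$$P^\star-R_0(\pi)\gtrsim\min\{1,\varepsilon W(2)/\xi\}.\tag{14}$$

**Problem II: Forcing many outputs.** Take integers $K\ge2$ and $L\ge1$. Up to a null set, divide the cube into $L^d$ open cubes $Q$ of side $1/L$. Index $N=L^dK$ coordinates by the pairs $(Q,a)$ with $1\le a\le K$. For an integer $1\le t\le N$, take $\mathcal S$ from Lemma C.2 and set $\beta=\sqrt{t/(8N)}$. For any vector $u\in\mathbb R^N$, write
$$\tilde u(Q,a)=u(Q,a)-\frac1K\sum_{b=1}^Ku(Q,b).$$

In addition to $\mathfrak D_1$, use one constraint distribution for each $s\in\mathcal S$. Under it, given $x\in Q$, the bit $y_a$ has mean $\frac12+\frac14\tilde s(Q,a)\in[0,1]$. Set all levels $c_i$ to $1/2$. The constant $0$ has margin $2\xi$. The uniform mixture $\pi$ of the constants $1,\dots,K$ is feasible, with $R_0(\pi)=0$.

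Let $\phi$ be feasible and put $u(Q,a)=|Q\cap\{\phi=a\}|$. Its nominal risk for the distribution indexed by $s$ is
$$\tfrac12-2\xi\alpha+\tfrac14\langle s,\tilde u\rangle.$$
The adversarial risk is no smaller. Lemma C.2 and (13) therefore give
$$\beta\|\tilde u\|_1\le8\xi\alpha,\qquad|\partial|\le16\xi\alpha.\tag{15}$$

Suppose $\alpha\le1/4$ and $\|\tilde u\|_1\le1/12$. Call $(Q,a)$ *heavy* if $u(Q,a)>\frac3{2K}|Q|$. A heavy pair satisfies $u(Q,a)\le3\tilde u(Q,a)$, so the remaining pairs carry total mass at least $1-\alpha-3\|\tilde u\|_1\ge1/2$. For each remaining pair, apply Lemma C.1 to $E=Q\cap\{\phi=a\}$ and $A=E\setminus\partial$. Summing gives
$$|\partial|\gtrsim\min\{1,\varepsilon L\omega(K)\}.$$
If the supposition fails, then $\alpha>1/4$ or, by (15), $\alpha>\beta/(96\xi)$. In all cases,
$$P^\star-R_0(\pi)\gtrsim\min\Big\{1,\ \frac\beta\xi,\ \frac{\varepsilon L\omega(K)}\xi\Big\}.\tag{16}$$

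**Choice of parameters.** Put $\gamma=\min\{1,\Gamma\}$ and $b(n)=\sqrt{\ln(M/n)/n}$. If $b(2)\le\gamma/2$, set $n=2$. Otherwise, by continuity, choose $n\in(2,M)$ with $b(n)=\gamma/2$. In both cases, (4) implies
$$\varepsilon W(n)\ge\gamma/2.$$
If $n\le4C_3$, then (3) gives $\varepsilon W(2)\gtrsim\gamma$, and (14) proves the proposition.

Otherwise, $b(n)=\gamma/2$ and $n'=n/(2C_3)>2$. Choose
$$(L,K)=\begin{cases}(1,\ \lfloor n'\rfloor),&n'\le2^d,\\ \big(\lfloor(n')^{1/d}/2\rfloor,\ 2^d\big),&n'>2^d.\end{cases}$$
Then $N=L^dK\le n'$ and $L\omega(K)\ge W(n')/8\gtrsim W(n)$. Thus $\varepsilon L\omega(K)\gtrsim\gamma$. Next take
$$t=\min\Big\{N,\ 1+\Big\lfloor\frac{\ln(M/n)}{\ln C_3}\Big\rfloor\Big\}.$$
Since $t/N\ge\min\{1,b(n)^2/\ln C_3\}$, we also have $\beta\gtrsim\gamma$. The number of constraints is at most
$$1+C_3^tN\le1+C_3\frac Mn\,n'=1+\frac M2\le m,$$
where we used $M>4$. Repeat a constraint if needed to obtain exactly $m$. Now (16) gives
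$$P^\star-R_0(\pi)\gtrsim\min\{1,\gamma/\xi\}=\min\{1,\Gamma/\xi\}.\qquad∎$$

**Remark 1.** In Problem II, one may instead take $K=2$ and $L=\lfloor(n'/2)^{1/d}\rfloor$. The two bit means sum to one, so $y$ can be restricted to $\{(0,1),(1,0)\}$, and (13) still holds. The loss is then the binary 0–1 loss with a reject option. Since $L\omega(2)\gtrsim W(n')/d$, the lower bound loses at most a factor $d$. Problem I also works with this loss, as its proof only uses (13). For fixed $d$, the order in Theorem 1 is therefore already attained in this setting.
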